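# Valid Cutting Planes Can Be Exponentially Weaker Than Pseudo-Valid Ones for Sampled Two-Stage Mixed-Integer Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-valid cutting planes may remove feasible solutions of a stochastic program. We prove that this freedom can save an exponential amount of work. We study two explicit families of models with $2n$ continuous first-stage variables, one or two integer recourse variables, and widely dispersed random right-hand sides. Their expected value functions are exactly convex. For sample sizes between a polynomial threshold and $2^{n^{1/20}}$, the following statements hold with high probability. One pseudo-valid cut per integer variable determines the value of the sample average approximation up to an $O(1/n)$ fraction of its integrality gap. In the first family, whose recourse matrix is totally unimodular, branch-and-cut needs size $2^{\Omega(n^{1/10})}$ to certify this value within $n^{-1/2}$, even with arbitrary split cuts, general disjunctions, and spatial branching. In the second family, with polynomially many scenarios, it needs size $2^{\Omega(n)}$ to close even a fraction $10/n$ of the gap. These bounds are unconditional. Under the learning with errors assumption, no polynomial-time algorithm whose lower bounds are always valid closes a constant fraction of the gap on polynomial-size samples of the first family. The results concern the certification of optimal values, not the search for good decisions.

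**Keywords:** stochastic programming • integer programming • sample average approximation • pseudo-valid cutting planes • proof complexity

## 1. Introduction

A two-stage mixed-integer stochastic program (MISP) is usually solved in two steps. First the distribution is replaced by a sample, which gives the sample average approximation (SAA; Kleywegt et al. 2002). The resulting mixed-integer program is then handed to an exact method, such as those of Carøe and Schultz (1999), Ahmed et al. (2004), or Gade et al. (2014). The lower bounds of these methods are *valid*: they hold for the given list of scenarios, wherever that list came from.

Romeijnders and van der Laan (2020) proposed giving up validity. Their *pseudo-valid* cuts are affine in the first-stage variables and need to be valid only on a grid. They bound the resulting error by the total variation of the densities. In their experiments, these cuts give good solutions within seconds on problems that an exact solver mostly fails to finish in twelve hours. Later work gives further error bounds for convex approximations (van Beesten and Romeijnders 2022, Kryeziu 2026) and shows that integer hulls have affine descriptions on suitable grids (Eisenbrand and Rothvoss 2025).

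These results measure what is lost by giving up validity. They do not show that anything is gained. One might expect the opposite: if randomness makes a MISP convex, then a large sample is nearly convex too, and a sufficiently clever exact method might exploit this. Worst-case hardness results (Dyer and Stougie 2006, Jansen et al. 2023) do not exclude that possibility. The average-case analysis of Dey et al. (2026), which concerns random packing models, is favorable to exact methods.

We show that this expectation is false. Our basic example is a multiproduct newsvendor problem in which shortages are delivered in whole trucks. It differs from a continuous recourse model by a known constant, and its SAA inherits this property up to a small uniform error. Nevertheless, branch-and-cut has no short proof of the value of a typical sample. The reason is that each scenario is short of a random subset of the products. The unused truck capacity is therefore a random linear form in the first-stage decision, taken modulo one. A valid bound must exclude the possibility that some decision makes most of these forms small, whereas a pseudo-valid cut disregards that possibility.

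Our main results, all for the models of Definition 1 under Assumption 1, are the following.

- For one integer recourse variable, typical samples need branch-and-cut proofs of size $2^{\Omega(n^{1/10})}$ for accuracy $n^{-1/2}$. One pseudo-valid cut per scenario gives accuracy $O(1/n)$.
- For two integer recourse variables and polynomially many scenarios, size $2^{\Omega(n)}$ is needed to close even a vanishing fraction of the integrality gap. This is optimal up to a logarithmic factor in the exponent.
- Under the learning with errors (LWE) assumption, no valid polynomial-time method improves appreciably on the LP relaxation of polynomial-size samples of the first model.
- Under the same assumption, every efficiently computable error bound for our cuts that holds for all discrete distributions is essentially trivial on these samples. This limits the extension to discrete distributions suggested by Romeijnders and van der Laan (2020).

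The closest conceptual predecessor is the observation that subsampling a constraint satisfaction problem can destroy the quality of its relaxations (Barak et al. 2011). Our unconditional proofs use monotone interpolation. Pudlák (1997) developed it for cutting planes, Dash (2010) for split cuts, and Gläser and Pfetsch (2024) for general branching. Its use on random formulas is due to Hrubeš and Pudlák (2017) and Fleming et al. (2017). Gläser and Pfetsch obtain stretched-exponential bounds for clique-coloring programs and random formulas. In our setting the matrix is fixed, only the right-hand sides are random, and the underlying problem is convex. We must therefore find the hard combinatorial structure inside the sample.

Section 2 defines the models and the two solution approaches. Section 3 analyzes the pseudo-valid cuts. Sections 4 and 5 contain the lower bounds for branch-and-cut and for arbitrary valid methods, and Section 6 discusses their scope.

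## 2. Problem Definition and Solution Approaches

### 2.1. Problem Definition

A planner stocks $x_i$ units of product $i=1,\dots,2n$ before its demand $\omega_i$ is known. Both quantities are measured from the median demand. With $\mathbf 1$ the all-one vector, the problem is

$$
\eta^*:=\min_{x\in X}\Big\{\tfrac12\mathbf 1^\top x+Q(x)\Big\},\qquad Q(x):=\mathbb E[v(x)],\qquad X:=[-L,L]^{2n}.\tag{1}
$$

The products form $k\in\{1,2\}$ groups $G_j$. The shortages of group $j$, together with a background demand $\nu_j$, are delivered in trucks of capacity one. The second-stage constraints are

$$
u\ge\omega-x,\qquad u\ge0,\qquad y_j\ge\nu_j+\sum_{i\in G_j}u_i,\qquad y_j\in\mathbb Z_+\quad(j=1,\dots,k).\tag{2}
$$

**Definition 1.** In *Model A*, $k=1$ and $v(x)$ is the minimum of $y_1$ subject to (2). In *Model B*, $G_1=\{1,\dots,n\}$, $G_2=\{n+1,\dots,2n\}$, and $v(x)$ is the minimum of $c$ subject to (2) and

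$$
c\ge\nu_1+\nu_2+\mathbf 1^\top u,\qquad c\ge y_1+y_2-2+n^{-2}.\tag{3}
$$

Thus Model B charges by volume or by truck less an allowance, whichever is larger. Both models have fixed, complete recourse. The recourse matrix of Model A has at most one $+1$ and one $-1$ per column, so it is totally unimodular.

Write $R(r):=\lceil r\rceil-r$ and

$$
D_j(x):=\nu_j+\sum_{i\in G_j}(\omega_i-x_i)^+,\qquad D(x):=\sum_{j=1}^kD_j(x).
$$

The LP relaxation of the second stage has value $D(x)$. Moreover, $v(x)=D(x)+\psi(x)$, where

$$
\psi=R(D_1)\ \text{ in Model A},\qquad \psi=\big(R(D_1)+R(D_2)-2+n^{-2}\big)^+\ \text{ in Model B}.
$$

Let $\Gamma$ be the mean of $\psi$ when the $R(D_j)$ are independent and uniform on $[0,1)$. Then $\Gamma=1/2$ in Model A and $\Gamma=n^{-6}/6$ in Model B.

The SAA uses $N$ independent scenarios, indicated by a subscript $s\in[N]:=\{1,\dots,N\}$. Its objective and that of its LP relaxation are

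$$
F_N(x):=\tfrac12\mathbf 1^\top x+\frac1N\sum_sv_s(x),\qquad F_N^{LP}(x):=\tfrac12\mathbf 1^\top x+\frac1N\sum_sD_s(x).
$$

Their minima over $X$ are $\eta_N$ and $\eta_N^{LP}$.

**Assumption 1.** The parameters $L$ and $H$ are positive integers, all $\omega_i$ and $\nu_j$ are independent, and

- each $\omega_i$ has finite mean and the same symmetric density $f$, whose total variation satisfies $|\Delta|f\le\Gamma/n^3$;
- each $\nu_j$ is uniform on $[0,H]$;
- $n^5L^2/\Gamma^2\le N\le2^{n^{1/20}}$.

For example, $f$ may be normal with any standard deviation $\sigma\ge n^3/\Gamma$. Both $\sigma$ and $H$ may be arbitrarily large. Throughout, $n$ is sufficiently large, and *with high probability* means with probability tending to one as $n\to\infty$.

### 2.2. Pseudo-Valid Cutting Planes

The *sign pattern* of a scenario is the vector $a\in\{0,1\}^{2n}$ with $a_i=1$ if and only if $\omega_i>0$. It is uniformly distributed. The constraints (2) imply $y_j\ge D_j(0)-\sum_{i\in G_j}a_ix_i$. If $x$ is integer, then rounding gives

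$$
y_j\ge\lceil D_j(0)\rceil-\sum_{i\in G_j}a_ix_i,\qquad j=1,\dots,k.\tag{4}
$$

These cuts are affine in $x$ and valid on the grid $\mathbb Z^{2n}$, so they are pseudo-valid. We impose them for all $x$ and drop integrality. We denote the resulting counterparts of $v,Q,F_N,\eta_N$ by $\hat v,\hat Q,\hat F_N,\hat\eta_N$. Computing $\hat\eta_N$ takes one linear program with $O(nN)$ variables and constraints.

### 2.3. Branch-and-Cut Proofs

Let $\zeta$ collect all variables of the deterministic equivalent of the SAA. Let $\mathbb M$ be the set of all vectors $\zeta$, feasible or not, whose $y$-components are integer. A *disjunction* is a statement "$\pi^\top\zeta\le\beta$ or $\pi^\top\zeta\ge\beta'$" that holds throughout $\mathbb M$. This includes every split on an integer combination of the $y$-variables, across any number of scenarios. With $\beta=\beta'$, it includes spatial branching on any hyperplane.

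**Definition 2.** A *branch-and-cut proof of the bound $\gamma$* is a finite tree of linear systems. The root system consists of the linear constraints of the SAA and the inequality "objective $\le\gamma$." At a node, one may do either of the following.

- Branch on a disjunction.
- Add a cut. The cut must hold for every real solution at every leaf of an auxiliary tree of disjunctions rooted at the current system.

The systems at the leaves of the main tree must have no real solution. The *size* of the proof is the number of cuts plus the number of branchings in the main and auxiliary trees.

Such a proof shows that $\eta_N>\gamma$, and it also proves every smaller bound. Coefficients are unrestricted, cuts may build on earlier cuts, and the work of finding the proof is not counted.

**Remark 1.** Gomory, mixed-integer rounding, and other split cuts need one auxiliary branching. An affine minorant of $v_s$ on the first-stage region of a node needs $O((nL)^k)$. Indeed, after branching on the $O(nL)$ values that each $\lceil D_{sj}(x)\rceil$ takes on $X$, we have $y_{sj}\ge\lceil D_{sj}(x)\rceil$ at every leaf. For polynomial $L$, Definition 2 therefore covers Lagrangian cuts and dual decomposition with first-stage branching, at polynomial overhead.

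## 3. Performance of Pseudo-Valid Cutting Planes

Call a scenario *regular* if $|\omega_{si}|>1$ for all $i$. For every scenario,

$$
0\le D_{sj}(x)-D_{sj}(0)+\sum_{i\in G_j}a_{si}x_i\le\sum_{i\in G_j}|x_i|.\tag{5}
$$

The first inequality is an equality if the scenario is regular and $x\in[-1,1]^{2n}$. The next lemma is proved in the appendix.

**Lemma 1.** *Under Assumption 1, the following hold with high probability.*

(a) *The mean sign pattern $\bar a$ satisfies $\|\bar a-\frac12\mathbf 1\|_1\le\Gamma/(nL)$.*

(b) *The fraction of irregular scenarios is at most $3\Gamma/n^2$.*

(c) *For all $x\in X$, $\ |N^{-1}\sum_s\psi_s(x)-\Gamma|\le\Gamma/n$.*

(d) *In Model A, with $\delta=n^{-1/2}$, all $x\in X$ satisfy*
$$
\frac1N\sum_s\big(\lceil D_s(x)-2\delta\rceil-D_s(x)\big)\le\Gamma-2\delta+\Gamma/n.
$$

Parts (a) and (b), together with (5), give

$$
\eta_N^{LP}\ge F_N^{LP}(0)-\frac\Gamma n,\qquad
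F_N^{LP}(x)\le F_N^{LP}(0)+\frac{7\Gamma}n\le\eta_N^{LP}+\frac{8\Gamma}n\quad\text{for }x\in[-1,1]^{2n}.\tag{6}
$$

**Theorem 1.** *Consider either model under Assumption 1. Then $Q(x)=\mathbb E[D(x)]+\Gamma$ is convex, $\hat Q\le Q$, the point $x=0$ solves (1), and $\eta^*-\Gamma/n\le\mathbb E[\hat\eta_N]\le\eta^*$. With high probability,*

$$
|\eta_N-\eta_N^{LP}-\Gamma|\le\frac\Gamma n,\qquad|\hat\eta_N-\eta_N|\le\frac{3\Gamma}n,\qquad\sup_X(\hat F_N-F_N)\le\frac{2\Gamma}n.
$$

**Proof.** Given $\omega$, the $R(D_j(x))$ are independent and uniform, so $\mathbb E[\psi(x)]=\Gamma$. This is the convexity mechanism of Klein Haneveld et al. (2006). By (5), the right-hand side of (4) is at most $D_j(x)+R(D_j(0))$. Hence, in both models,

$$
v(0)-a^\top x\le\hat v(x)\le D(x)+\psi(0).\tag{7}
$$

Taking expectations gives $Q(0)-\frac12\mathbf 1^\top x\le\hat Q(x)\le Q(x)$, so $\eta^*=Q(0)$. Taking sample averages gives

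$$
F_N(0)-L\|\bar a-\tfrac12\mathbf 1\|_1\le\hat\eta_N\le F_N(0).\tag{8}
$$

Since $\mathbb E\|\bar a-\frac12\mathbf 1\|_1\le n/\sqrt N$, the bounds on $\mathbb E[\hat\eta_N]$ follow.

The first and third high-probability claims follow from Lemma 1(c) and (7). Also, by (6),

$$
\eta_N\le F_N(0)\le\eta_N^{LP}+\Gamma+2\Gamma/n\le\eta_N+3\Gamma/n.
$$

Together with (8) and Lemma 1(a), this proves the second claim. $\square$

In particular, $\hat\eta_N$ is a nearly tight statistical lower bound for the true problem in the sense of Mak et al. (1999), although it need not be a lower bound for the SAA.

## 4. Lower Bounds for Branch-and-Cut

The following two theorems show that branch-and-cut cannot match the cuts (4).

**Theorem 2.** *Consider Model A under Assumption 1. With high probability, every branch-and-cut proof of the bound $\eta_N-n^{-1/2}$ has size at least $2^{n^{1/10}/50}$.*

**Theorem 3.** *Consider Model B under Assumption 1. With high probability, every branch-and-cut proof of the bound $\eta_N^{LP}+9\Gamma/n$ has size at least*

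$$
2^{\,n(\ln n/\ln N)^2/5000}.
$$

*In particular, if $N$ is polynomial in $n$, then closing a fraction $10/n$ of the gap $\eta_N-\eta_N^{LP}$ requires size $2^{\Omega(n)}$.*

**Remark 2.** Size $2^{O(n\log N)}$ suffices to prove $\eta_N-\Gamma/n$. Partition $X$ into at most $N^{2n}$ boxes of $\ell_1$-diameter at most $\Gamma/n$. In a box with upper corner $x^+$, add the split cuts $y_{sj}\ge\lceil D_{sj}(x^+)\rceil$. The LP bound in this box is then at least $F_N(x^+)-\Gamma/(2n)$.

Section 4.1 converts a short proof into a small monotone circuit, and Section 4.2 gives conditions under which no such circuit exists. Section 4.3 collects properties of the sign patterns. We prove the theorems in Section 4.4. The appendix contains the proofs of the propositions and lemmas.

### 4.1. From Proofs to Monotone Circuits

We will construct many points of $\mathbb M$ that have low cost and violate few constraints. Each is the sum of two independently chosen parts.

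**Definition 3.** Fix $\gamma$ and designate one *critical constraint* in each scenario. A *test family* for $\gamma$ consists of nonempty sets $\mathcal T',\mathcal T''\subset\mathbb M$, with $\mathcal T'$ finite, and sets $S(\zeta'),Z(\zeta'')\subseteq[N]$ for $\zeta'\in\mathcal T'$ and $\zeta''\in\mathcal T''$. Each sum $\zeta'+\zeta''$ must satisfy the root system, except possibly for the critical constraints of the scenarios in $S(\zeta')\setminus Z(\zeta'')$.

A *monotone real circuit* of size $r$ is a sequence of real functions $g_1,\dots,g_r$ of the inputs, with output $g_r$. Each $g_j$ is either a nondecreasing function of one input, or equals $\varphi(g_{j'},g_{j''})$ with $j',j''<j$ and $\varphi:\mathbb R^2\to\mathbb R$ nondecreasing. We identify subsets of $[N]$ with their indicator vectors.

The next result adapts the interpolation theorem of Gläser and Pfetsch (2024), and its proof uses their binary search idea. Searching over a finite test set removes the need for coefficient bounds and accommodates continuous variables and spatial branching.

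**Proposition 1.** *Suppose that the root system has $m_0$ inequalities, and that $\gamma$ has a test family and a proof of size $M-1$. Let $h=\lceil\log_2(|\mathcal T'|+1)\rceil$. Then some monotone real circuit of size at most*
$$
2(m_0+M)M^{\log_2(6h+1)}
$$
*outputs 1 on every $S(\zeta')$ and 0 on every $Z(\zeta'')$.*

### 4.2. A Lower Bound for Monotone Circuits

**Definition 4.** A random set $J\subseteq[N]$ is *$\kappa$-spread* if $\mathbb P\{I\subseteq J\}\le\kappa^{-|I|}$ for all $I$. Its *values* are the sets that it equals with positive probability. For a positive integer $w$, two random sets $S,Z\subseteq[N]$ form a *$(w,\rho)$-hard pair* if there are $p,\kappa>0$ with $p\kappa\le\rho$ such that

(i) $\mathbb P\{I\subseteq S\}\le p^{|I|}$ whenever $|I|\le2w$;

(ii) for every $\kappa$-spread $J$ with $|J|\le2w$, the probability that $Z$ contains no value of $J$ is at most $N^{-3w}$.

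**Proposition 2.** *Let $S,Z$ be a $(w,\rho)$-hard pair with $1/N\le\rho\le1/2$. If a monotone real circuit always outputs 1 on $S$, and outputs 0 on $Z$ with probability at least $3/4$, then its size is at least $\rho^{-w}/4$.*

The proof is a version of the approximation method of Razborov (1985) and Pudlák (1997). The use of limited independence and spread sets follows Harnik and Raz (2000), Alweiss et al. (2021), and Cavalar et al. (2022). See also Cavalar et al. (2026) on derandomized sunflowers.

**Corollary 1.** *Under Assumption 1, consider a test family for $\gamma$ with $|\mathcal T'|\le2^{n^3}$. Let $S,Z$ be a $(w,n^{-1/10})$-hard pair with $w\ge n^{1/10}$. Suppose that $S$ is always of the form $S(\zeta')$, and that $Z$ is of the form $Z(\zeta'')$ with probability at least $3/4$. Then every proof of $\gamma$ has size at least $2^{w/50}$.*

**Proof.** We have $m_0\le N^2$ and $1+\log_2(6h+1)\le4\log_2n$. Propositions 1 and 2 give
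$$
4N^2M^{4\log_2n}\ge n^{w/10}/4.
$$
Since $\log_2N\le n^{1/20}=o(w)$, it follows that $\log_2M\ge w/40-o(w)$. $\square$

### 4.3. Properties of the Sign Patterns

Write $a_s=(a_s',a_s'')$, with both halves in $\{0,1\}^n$. Let $\tilde a_s$ be the orthogonal projection of $a_s''$ onto $\mathbf 1^\perp$. Put

$$
t:=\Big\lfloor\frac{n\ln n}{24\ln N}\Big\rfloor,\qquad\mu:=10\sqrt{\frac{\ln N}n}.
$$

**Lemma 2.** *Under Assumption 1, the following hold with high probability.*

(a) *Any $t$ of the vectors $a_s'$ are linearly independent, and so are any $t$ of the vectors $a_s''$.*

(b) *For all $s\ne s'$, we have $n/8\le\|\tilde a_s\|^2\le n/4$ and $|\tilde a_s^\top\tilde a_{s'}|\le\mu\|\tilde a_s\|\,\|\tilde a_{s'}\|$.*

In Model A, the set $Z$ will consist of the scenarios that benefit from a small Gaussian perturbation of $x$. These events are dependent, and there are far more of them than dimensions. The next lemma shows that small correlations suffice for condition (ii).

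**Lemma 3.** *Let $w$ and $q$ be positive integers, with $q$ even. Let $V_1,\dots,V_N$ be jointly normal with mean zero, variance one, and correlations at most $1/(30000\,qw^3)$ in absolute value. Let $J$ be $900qw^2$-spread with $|J|\le2w$. Then $\{s:V_s\ge1/2\}$ contains a value of $J$ with probability at least $1-2^{-q}$.*

### 4.4. Proofs of the Lower Bounds

Fix a sample with the properties in Lemmas 1 and 2. All probabilities below refer to the choice of test points.

Choose a prime $P$ with $n^n<P<2n^n$, and let $\mathcal G:=\{0,1/P,\dots,(P-1)/P\}^n$. Then $|\mathcal G|\le2^{n^3}$. Minors of order at most $n$ of a 0–1 matrix are smaller than $P$ in absolute value, so Lemma 2(a) also holds modulo $P$.

For $x'$ uniform on $\mathcal G$, any $t$ of the numbers $a_s'^\top x'\bmod1$ are therefore independent and uniform on the multiples of $1/P$. If the $K_s\subset\mathbb R/\mathbb Z$ are arcs of length $\lambda\ge1/P$, then

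$$
\mathbb P\{a_s'^\top x'\bmod1\in K_s\text{ for all }s\in I\}\le(2\lambda)^{|I|}\qquad\text{for }|I|\le t.\tag{9}
$$

The same holds for the $a_s''$. We begin with Model B, which is simpler.

**Proof of Theorem 3.** The critical constraint is the second inequality in (3). For $x'\in\mathcal G$, let $\zeta'$ have first-stage part $(x',0)$ and components

$$
u_{si}=(\omega_{si}-x_i')^+\ \ (i\in G_1),\qquad y_{s1}=\lceil D_{s1}(x',0)\rceil,\qquad c_s=D_{s1}(x',0)+\mathbb 1\{s\text{ irregular}\}.
$$

All other components are zero. For $x''\in\mathcal G$, define $\zeta''$ in the same way from $(0,x'')$ and group 2, but without the indicator.

By (6) and Lemma 1(b), the objective value of $\zeta'+\zeta''$ is at most
$$
F_N^{LP}(x',x'')+3\Gamma/n^2\le\eta_N^{LP}+9\Gamma/n.
$$
All noncritical constraints hold. The critical constraint reads

$$
\mathbb 1\{s\text{ irregular}\}\ge R(D_{s1}(x',0))+R(D_{s2}(0,x''))-2+n^{-2}.
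$$

It can fail only if $s$ is regular and both remainders exceed $1-n^{-2}$. Let $S(\zeta')$ be the set of regular scenarios whose first remainder exceeds $1-n^{-2}$. Let $Z(\zeta'')$ be the complement of the corresponding set for the second remainder. This is a test family.

Choose $x'$ and $x''$ uniformly, and put

$$
p=2n^{-2},\qquad\kappa=t,\qquad w=\Big\lfloor\frac{t\ln n}{3\ln N}\Big\rfloor.
$$

Then $p\kappa\le n^{-1/10}$, $2w\le t$, and $4w\le n$. By (9) and equality in (5), a fixed set $I$ with $|I|\le t$ lies in $S$ with probability at most $p^{|I|}$. This proves (i). The same bound holds for $[N]\setminus Z$.

For (ii), let $J$ be $t$-spread with $|J|\le2w$. If $|I|<t$, then $\mathbb P\{J\cap I\ne\emptyset\}<1$, so we can fix a value $J_I$ disjoint from $I$. Suppose that $Z$ contains no value of $J$. Starting from $I=\emptyset$, repeatedly add an element of $J_I\setminus Z$ to $I$. After $t$ steps, we obtain a $t$-element subset of $[N]\setminus Z$. It belongs to a fixed family of at most $(2w)^t$ sets. The probability of this event is therefore at most
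$$
(2wp)^t\le n^{-t}\le N^{-3w}.
$$

Finally, $w\ge n(\ln n/\ln N)^2/100\ge n^{1/10}$, so Corollary 1 gives the size bound. The last claim of the theorem follows from Theorem 1. $\square$

In Model A, the point $\zeta'$ saves cost by ordering slightly too little capacity in a few scenarios. The point $\zeta''$ perturbs the remaining stock levels at no cost, which repairs some of these violations.

**Proof of Theorem 2.** Let $\delta=n^{-1/2}$. The critical constraint is $y_s\ge\nu_s+\mathbf 1^\top u_s$. For $x'\in\mathcal G$, let $\zeta'$ have first-stage part $(x',0)$ and components

$$
u_{si}=(\omega_{si}-x_i')^+\ \ (i\le n),\qquad y_s=\lceil D_s(x',0)-2\delta\rceil+2n\,\mathbb 1\{s\text{ irregular}\},
$$

with all others zero. Define

$$
S(\zeta'):=\big\{s\text{ regular}:R(D_s(x',0)-2\delta)<14\delta\sqrt{\ln N}\big\}.
$$

Let $\xi$ be a standard normal vector in $\mathbf 1^\perp\subset\mathbb R^n$, and put

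$$
x'':=12\xi/n,\qquad V_s:=\tilde a_s^\top\xi/\|\tilde a_s\|,\qquad Z:=\{s:V_s\ge1/2\}.
$$

By Lemma 2(b), $a_s''^\top x''=\lambda_sV_s$ with $4\delta\le\lambda_s\le6\delta$. The normal tail bound shows that, with probability at least $3/4$,

$$
\|x''\|_\infty\le1\qquad\text{and}\qquad\max_s|V_s|\le2\sqrt{\ln N}.\tag{10}
$$

For every $\xi$ satisfying (10), let $\zeta''$ have first-stage part $(0,x'')$ and $u_{s,n+i}=(\omega_{s,n+i}-x_i'')^+$ for $i\le n$, with all other components zero. Set $Z(\zeta'')=Z$.

We check that this is a test family for $\eta_N-\delta$. Since $\mathbf 1^\top x''=0$, Lemma 1(b) and (d) bound the objective value of $\zeta'+\zeta''$ by

$$
F_N^{LP}(x',0)+\Gamma-2\delta+\frac{7\Gamma}n\le\eta_N-2\delta+\frac{16\Gamma}n\le\eta_N-\delta,
$$

where we used (6) and Theorem 1. All noncritical constraints hold. In particular, $y_s\ge0$ because $D_s-2\delta>-1$.

The critical constraint reads $y_s\ge D_s(x',x'')$. It holds for irregular $s$, because $D_s(x',x'')\le D_s(x',0)+n$. For regular $s$, its slack equals

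$$
R(D_s(x',0)-2\delta)-2\delta+\lambda_sV_s.
$$

If $s\in Z$, then $\lambda_sV_s\ge2\delta$, so the slack is nonnegative. If $s\notin S(\zeta')$, then by (10) the slack is at least $14\delta\sqrt{\ln N}-2\delta-12\delta\sqrt{\ln N}\ge0$. Thus we have a test family.

Now choose $x'$ uniformly, and put

$$
w=\lceil n^{1/10}\rceil,\qquad q=4w\lceil\log_2N\rceil,\qquad\kappa=900qw^2,\qquad p=28\delta\sqrt{\ln N}.
$$

Since $2w\le t$, condition (i) follows from (9) and equality in (5). The bound $\log_2N\le n^{1/20}$ gives

$$
p,\mu=O(n^{-19/40}),\qquad qw^3=O(n^{18/40}),\qquad\kappa=O(n^{14/40}).
$$

Hence $p\kappa\le n^{-1/10}$ and $\mu qw^3\to0$. By Lemma 2(b), the correlations of the $V_s$ are at most $\mu$ in absolute value. Lemma 3 therefore applies, and it gives (ii) because $2^{-q}\le N^{-3w}$. Corollary 1 completes the proof. $\square$

## 5. A Lower Bound for Arbitrary Valid Methods

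Definition 2 does not cover extended formulations, semidefinite relaxations, or dominance arguments. Under a standard cryptographic assumption, we can treat all polynomial-time methods at once, and the lower bound for Model A extends to almost the whole integrality gap.

For a dimension $d$, put $l=\lceil2\log_2d\rceil$ and draw a secret $z$ uniformly from $\{0,\dots,2^l-1\}^d$. An *LWE pair* $(\alpha,b)$ has $\alpha$ uniform on the same set and

$$
b=2^{-l}\alpha^\top z+\epsilon\pmod1,\qquad\epsilon\sim\mathcal N(0,d^{-2}).
$$

In a *uniform pair*, $b$ is instead uniform on $[0,1)$ and independent of $\alpha$.

**Assumption 2.** For every family of randomized circuits of size polynomial in $d$, the probability of accepting polynomially many LWE pairs with a common secret differs by $o(1)$ from the probability of accepting equally many uniform pairs.

By Regev (2009) and, for general moduli, Peikert et al. (2017), a distinguisher would yield efficient quantum circuits that approximate worst-case lattice problems within polynomial factors.

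A *valid bounding algorithm* receives any list of rational scenarios for Model A and returns a number that never exceeds the optimal value for that list. We supply samples rounded down to $n$ binary places. Since $v$ is nondecreasing in the data, the output is then at most $\eta_N$.

We say that sampling is *efficient* if $N$ and $\log H$ are polynomially bounded, and draws from $f$ can be generated to polynomially many digits in polynomial time, up to exponentially small statistical error. Normal densities with polynomial $\sigma$ qualify.

**Theorem 4.** *Consider Model A under Assumptions 1 and 2, with efficient sampling. The output $B$ of any polynomial-time valid bounding algorithm satisfies*

$$
B\le\eta_N^{LP}+n^{-1/3}
$$

*with high probability, although $\eta_N\ge\eta_N^{LP}+1/2-1/(2n)$ with high probability.*

The proof hides an unusually good decision in a list that looks like a genuine sample. Planting is a standard way to prove hardness of certification; see, for example, Wang et al. (2016). The binary expansion of LWE pairs appears in Boneh et al. (2013). Del Pia (2026) uses lattice problems for a different hardness result in integer programming.

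**Proof.** Put $d=\lfloor\sqrt n\rfloor$ and $\delta=n^{-1/3}/4$, so that $dl\le2n$. From $N$ pairs $(\alpha_s,b_s)$, construct scenarios as follows.

1. Let $a_s$ consist of the $dl$ binary digits of $\alpha_s$, padded to length $2n$ with independent fair bits.
2. Obtain the $|\omega_{si}|$ as absolute values of independent draws from $f$, and give $\omega_s$ the sign pattern $a_s$.
3. Draw the integer part of $\nu_s$ uniformly from $\{0,\dots,H-1\}$. Choose its fractional part so that $D_s(0)\equiv b_s-\delta\pmod1$.

Run the algorithm on this list and accept if $B\ge F_N^{LP}(0)+3\delta$. Working with $3n$ binary places gives the correctly rounded list except with exponentially small probability, and gives $F_N^{LP}(0)$ up to an exponentially small error. The test thus has polynomial size.

For uniform pairs, the list is an independent sample from Model A. By (6), the test accepts with probability at least $\mathbb P\{B>\eta_N^{LP}+4\delta\}-o(1)$.

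For LWE pairs, the $\omega_s$ have the same distribution as before. Lemma 1(a) and (b) depend only on the $\omega_s$, so they and (6) still hold with high probability. Define $x^\circ\in[0,1)^{2n}$ as follows. Its component at the digit of weight $2^j$ of the $i$th entry of $\alpha$ is the fractional part of $2^{j-l}z_i$, and its padding components are zero. Then $a_s^\top x^\circ\equiv2^{-l}\alpha_s^\top z\pmod1$. Every regular scenario therefore satisfies

$$
D_s(x^\circ)=D_s(0)-a_s^\top x^\circ\equiv\epsilon_s-\delta\pmod1.
$$

With probability at least $1-2Ne^{-\delta^2d^2/2}=1-o(1)$, all $|\epsilon_s|<\delta$. In that case $\psi_s(x^\circ)<2\delta$ for all regular $s$, and

$$
B\le F_N(x^\circ)\le F_N^{LP}(0)+2\delta+O(1/n).
$$

The test thus accepts LWE pairs with probability $o(1)$. By Assumption 2, the same is true for uniform pairs, which proves the bound on $B$. The bound on $\eta_N$ is part of Theorem 1. $\square$

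We finally consider error bounds for discrete distributions. By (7), the pseudo-valid approximation overestimates $F_N$ by at most $N^{-1}\sum_s\psi_s(0)$ on every list. This trivial bound is about $1/2$ on a typical sample, whereas the actual overestimate is at most $1/n$ by Theorem 1.

**Corollary 2.** *In the setting of Theorem 4, suppose that a polynomial-time algorithm returns a number $E\ge\sup_X(\hat F_N-F_N)$ for every scenario list. Then $E\ge1/2-2n^{-1/3}$ with high probability.*

**Proof.** The number $\hat\eta_N-E$ is a valid lower bound that is computable in polynomial time. With high probability, rounding the data leaves all cuts (4) unchanged, and so changes $\hat\eta_N$ by an exponentially small amount. The claim follows from Theorems 1 and 4. $\square$

## 6. Discussion

Sampling can turn a convex stochastic program into a mixed-integer program whose value is exponentially hard to certify by branch-and-cut. In our models, this remains true for arbitrarily large variances and throughout a superpolynomial range of sample sizes. Pseudo-valid cuts avoid the difficulty because their justification uses the distribution, whereas a valid method must be correct on every list of scenarios. The difficulty also depends on the first stage being continuous. If $x$ is required to be integer, then the cuts (4) are valid and, by (8), close almost the entire gap.

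The results have three limitations. First, they concern lower bounds: the true optimal decision in our models is simply $x=0$. Second, they are asymptotic and require a dispersion that grows polynomially with the dimension, so they do not explain any particular computational experiment. Third, for Model A the unconditional result concerns accuracy $n^{-1/2}$, and hardness of closing a constant fraction of its gap rests on Assumption 2.

It remains open whether that constant-fraction bound holds unconditionally for branch-and-cut. It would also be useful to characterize the recourse matrices for which typical samples do have short valid certificates.

## Appendix

**Proof of Lemma 1.** We have $\mathbb E\|\bar a-\frac12\mathbf 1\|_1\le n/\sqrt N\le\Gamma/(Ln^{3/2})$, so Markov's inequality gives (a).

Since $\sup f\le|\Delta|f/2$, a scenario is irregular with probability at most $2n|\Delta|f\le2\Gamma/n^2$. By Hoeffding's inequality, (b) fails with probability at most $\exp(-2N\Gamma^2/n^4)\le e^{-2n}$.

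For (c), partition $X$ by a grid of mesh at most $\Gamma/(4n^2)$ with at most $N^{2n}$ points. The $\psi_s(x)$ lie in $[0,1]$ and have mean $\Gamma$. Their average is therefore within $\Gamma/(2n)$ of $\Gamma$ at all grid points, except with probability
$$
2N^{2n}\exp\big(-N\Gamma^2/(2n^2)\big)=o(1).
$$
Let $x^-\le x\le x^+$ be the extreme corners of a cell containing $x$. Since $v_s$ is nonincreasing and $D_s$ is 1-Lipschitz in the $\ell_1$-norm,
$$
\psi_s(x^+)-\Gamma/(2n)\le\psi_s(x)\le\psi_s(x^-)+\Gamma/(2n).
$$
This proves (c).

For (d), repeat the argument with $\lceil D_s-2\delta\rceil$ in place of $v_s$. Its difference from $D_s$ has mean $\Gamma-2\delta$ and lies in an interval of length one. $\square$

**Proof of Proposition 1.** Keep one point $\zeta''$ for each set $Z(\zeta'')$ that occurs, so that $\mathcal T''$ is finite.

*Step 1: Removing the cuts.* As in Beame et al. (2018), we replace cuts by branchings. For a cut $\ell(\zeta)\le\beta$, choose $\beta^+>\beta$ such that $\ell$ takes no value in $(\beta,\beta^+)$ on $\mathcal T'+\mathcal T''$. Branch on "$\ell\le\beta$ or $\ell\ge\beta^+$," and attach the auxiliary tree below the second branch. We obtain a tree with $M$ leaves, all infeasible, whose disjunctions hold on $\mathcal T'+\mathcal T''$.

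*Step 2: The recursion.* For a node with system $\ell_j(\zeta)\le\beta_j$, $j=1,\dots,m$, we construct a nondecreasing function $C:\mathbb R^m\to\{0,1\}$ such that

(a) $C(\theta)=1$ if some $\zeta'\in\mathcal T'$ has $\ell_j(\zeta')\le\theta_j$ for all $j$;

(b) $C(\theta)=0$ if some $\zeta''\in\mathcal T''$ has $\theta_j+\ell_j(\zeta'')\le\beta_j$ for all $j$.

At a leaf, Farkas' lemma gives $\lambda\ge0$ with $\sum_j\lambda_j\ell_j=0$ and $\lambda^\top\beta<0$. Then $C(\theta)=\mathbb 1\{\lambda^\top\theta\ge0\}$ satisfies (a) and (b), and it has a circuit of size $2m\le2(m_0+M)$.

At an inner node, let the children add $\ell\le\beta'$ and $-\ell\le\beta''$. Let their subtrees have $M_1\le M_2$ leaves, and let their functions be $C_1$ and $C_2$. List the values of $\ell$ on $\mathcal T'$ as $k_1>\dots>k_K$. Let $r=r(\theta)$ be the number of indices $j$ with $C_1(\theta,k_j)=1$. By monotonicity, these indices are $1,\dots,r$. Define
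$$
C(\theta):=\min\big\{r,\ C_2(\theta,-k_{\max\{r,1\}})\big\}.
$$

In case (a), write $\ell(\zeta')=k_j$. Then $r\ge j$, so $-\ell(\zeta')\le-k_r$ and $C(\theta)=1$.

In case (b), we may assume $r\ge1$. Since $C_1(\theta,k_r)=1$, we must have $k_r+\ell(\zeta'')>\beta'$. The left-hand side is a value of $\ell$ on $\mathcal T'+\mathcal T''$, so the disjunction gives $-k_r-\ell(\zeta'')\le\beta''$. Hence $C_2(\theta,-k_r)=0$.

*Step 3: Computing $r$ monotonically.* Put $r_i=\lfloor r/2^{h-i}\rfloor$, so that $r_0=0$ and $r_h=r$. With $j=(2r_i+1)2^{h-i-1}$, we have
$$
r_{i+1}=2r_i+\mathbb 1\{j\le K\}\,C_1(\theta,k_{\min\{j,K\}}).
$$
Fix an increasing bijection $\chi:\mathbb R\to(0,1)$. For each node $g$ of the circuit for $C_1$, we compute
$$
\tilde g:=r_i+\chi\big(g(\theta,k_{\min\{j,K\}})\big).
$$

There are three cases. If $g$ is a function of one component of $\theta$, then $\tilde g$ needs two nodes. If $g$ is a function of the last input, then $\tilde g$ is an increasing function of the integer $r_i$. If $g=\varphi(g',g'')$, then $\tilde g$ is a nondecreasing function of $(\tilde g',\tilde g'')$ on the pairs that occur. Indeed, if both arguments weakly increase, then either $r_i$ increases, or $r_i$ is unchanged and both $g'$ and $g''$ weakly increase.

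For the same reason, $r_{i+1}$ is a nondecreasing function of the last $\tilde g$. These partially defined functions are bounded. Each extends monotonically by taking the supremum over smaller arguments, or its infimum if there are none.

Thus each of the $h$ steps costs at most $2|C_1|+1$ nodes, and
$$
|C|\le|C_2|+h(2|C_1|+1)+3\le|C_2|+6h|C_1|.
$$
For $b=\log_2(6h+1)$, convexity gives $(M_1+M_2)^b-M_2^b\ge(2^b-1)M_1^b=6hM_1^b$. By induction, the root circuit has size at most $2(m_0+M)M^b$.

*Step 4: Boolean inputs.* Given $T\subseteq[N]$, set $\theta_j=\max_{\mathcal T'}\ell_j$, unless $j$ is the critical constraint of a scenario outside $T$. In that case, set
$$
\theta_j=\min\Big\{\max_{\mathcal T'}\ell_j,\ \beta_j-\max_{\mathcal T''}\ell_j\Big\}.
$$
Each $\theta_j$ is a nondecreasing function of at most one bit, so the size does not grow. By Definition 3, (a) applies when $T=S(\zeta')$, and (b) applies when $T=Z(\zeta'')$. $\square$

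**Proof of Proposition 2.** Suppose that the circuit $g_1,\dots,g_r$ has $r<\rho^{-w}/4$, and put $\varepsilon=N^{-3w}$. Let $\mathcal Z_0$ be the family of all subsets of $[N]$. For $j=1,\dots,r$ and $|I|\le w$, define
$$
\tau_j(I):=\sup\big\{\tau:\mathbb P\{Z\in\mathcal Z_{j-1},\ I\subseteq Z,\ g_j(Z)<\tau\}\le\varepsilon\big\}\in\mathbb R\cup\{\infty\}.
$$
Obtain $\mathcal Z_j$ from $\mathcal Z_{j-1}$ by deleting, for each such $I$, all $T\supseteq I$ with $g_j(T)<\tau_j(I)$. Each pair $(j,I)$ deletes probability at most $\varepsilon$. Hence
$$
\mathbb P\{Z\notin\mathcal Z_r\}\le r(N+1)^w\varepsilon\le r\rho^w<1/4.
$$

A *witness* for $S$ at $j$ is a set $I\subseteq S$ with $|I|\le w$ and $g_j(S)\le\tau_j(I)$. By construction,

$$
\text{every }T\in\mathcal Z_j\text{ that contains such a witness has }g_j(T)\ge g_j(S).\tag{11}
$$

Let $E_j$ be the event that $j$ is the first node without a witness. We claim that $\mathbb P(E_j)\le\rho^w$.

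If $g_j$ is a function of input $s$, then $S\cap\{s\}$ is a witness, so $E_j$ is empty. Otherwise, on $E_j$, let $J=J(S)$ be the union of witnesses at the two predecessors. Then $J\subseteq S$ and $|J|\le2w$. By (11) and monotonicity, every $T\in\mathcal Z_{j-1}$ containing $J$ has $g_j(T)\ge g_j(S)$.

Suppose that $\mathbb P(E_j)>\rho^w$. Choose an inclusion-maximal $I$ with $\mathbb P\{I\subseteq J\mid E_j\}\ge\kappa^{-|I|}$; the empty set satisfies this inequality. Then $|I|\le2w$, and (i) gives
$$
\rho^w<\mathbb P(E_j)\le(p\kappa)^{|I|}\le\rho^{|I|}.
$$
Thus $|I|<w$. By maximality, $J\setminus I$ is $\kappa$-spread conditionally on $E_j\cap\{I\subseteq J\}$.

Let $S_0$ minimize $g_j$ among the values of $S$ in this event. If $Z\in\mathcal Z_{j-1}$ contains both $I$ and a value of the conditioned set $J\setminus I$, then $g_j(Z)\ge g_j(S_0)$. By (ii), it follows that $\tau_j(I)\ge g_j(S_0)$. So $I$ is a witness for $S_0$ at $j$. This contradiction proves the claim.

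Consequently, $S$ has a witness $I(S)$ at the output with probability at least $1-r\rho^w>1/2$. Conditionally on this event, $I(S)$ contains a given nonempty set $T$ with probability at most $2p^{|T|}\le\kappa^{-|T|}$. It is therefore $\kappa$-spread. By (ii) and (11), $g_r(Z)\ge1$ with probability at least $3/4-\varepsilon>1/4$. This contradicts the hypothesis. $\square$

**Proof of Lemma 2.** For (a), we use the following result of Erdős (1945). A sum of $j$ independent fair bits with nonzero real coefficients takes any given value with probability at most $\binom j{\lfloor j/2\rfloor}2^{-j}$, which is at most $(j+1)^{-1/2}$.

Suppose that $j\le t$ of the vectors are minimally dependent. Then some $j-1$ coordinates determine their dependence up to scaling, and all its coefficients are nonzero. Condition on these coordinates. Each of the remaining coordinates, of which there are at least $n/2$, independently satisfies the dependence with probability at most $(j+1)^{-1/2}$. The failure probability for either half is therefore at most
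$$
\sum_{j=1}^tN^jn^{j-1}(j+1)^{-n/4}\le\sum_{j=1}^tN^{2j}(j+1)^{-n/4}.
$$
Since $t+1\ge\sqrt n$, the inequality $3j\ln N\le\frac n4\ln(j+1)$ holds at $j=t$. By concavity, it holds for all $j\le t$. The sum is thus at most $\sum_{j\ge1}N^{-j}\le2/N$.

For (b), put $b_s=2a_s''-\mathbf 1$ and $\lambda=\sqrt{6n\ln N}=o(n)$. By Hoeffding's inequality, all $|b_s^\top\mathbf 1|$ and all $|b_s^\top b_{s'}|$ with $s\ne s'$ are at most $\lambda$, except with probability $2/N$. Moreover,
$$
4\tilde a_s^\top\tilde a_{s'}=b_s^\top b_{s'}-(b_s^\top\mathbf 1)(b_{s'}^\top\mathbf 1)/n.
$$
For $s=s'$, this gives the norm bounds. For $s\ne s'$, it gives $|\tilde a_s^\top\tilde a_{s'}|\le\lambda/2\le\mu n/8$. $\square$

**Proof of Lemma 3.** Let $\pi_0=\mathbb P\{V_1\ge1/2\}>0.3$ and $\phi(r)=\mathbb 1\{r\ge1/2\}/\pi_0-1$. Then $\mathbb E[\phi(V_s)]=0$ and $|\phi|\le3$. We first show that, for $|T|\le2qw$ and positive integers $m_s$,

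$$
\Big|\mathbb E\prod_{s\in T}\phi(V_s)^{m_s}\Big|\le\prod_{s\in T}\frac{(90w)^{m_s-1}}{10w}.\tag{12}
$$

Put $\lambda=1/(120w)^2$. By Gershgorin's theorem, the covariance matrix of $V_T$ is within $\lambda$ of the identity in operator norm. We may therefore write
$$
V_T=\sqrt{1-\lambda}\,U+\sqrt\lambda\,U',
$$
where $U$ is standard normal and $U'$ is an independent centered normal vector with covariance at most twice the identity.

Given $U'$, the $V_s$ are independent. Since the standard normal density is at most $0.4$,
$$
\big|\mathbb E[\phi(V_s)\mid U']\big|\le\frac43\left|\frac{1/2-\sqrt\lambda\,U_s'}{\sqrt{1-\lambda}}-\frac12\right|\le2\sqrt\lambda\,e^{|U_s'|}.
$$
Let $T_1=\{s\in T:m_s=1\}$. Summing the normal moment generating function over all sign choices gives
$$
\mathbb E\exp\Big(\sum_{s\in T_1}|U_s'|\Big)\le(2e)^{|T_1|}\le6^{|T_1|}.
$$
Thus each $s\in T_1$ contributes a factor of at most $12\sqrt\lambda=1/(10w)$. Each other $s$ contributes at most $3^{m_s}\le(90w)^{m_s-1}/(10w)$. This proves (12).

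Now define
$$
Y:=\mathbb E_J\prod_{s\in J}(1+\phi(V_s))=1+\mathbb E_J\sum_{\emptyset\ne I\subseteq J}\ \prod_{s\in I}\phi(V_s).
$$
If $\{s:V_s\ge1/2\}$ contains no value of $J$, then $Y=0$.

Expand $(Y-1)^q$ using independent copies $J_1,\dots,J_q$ and nonempty subsets $I_j\subseteq J_j$. The bound (12) charges $1/(10w)$ for the first occurrence of an index and $90w$ for each later occurrence. A later occurrence in $I_j$ must belong to $B_j:=J_1\cup\dots\cup J_{j-1}$. Therefore
$$
\mathbb E(Y-1)^q\le\mathbb E\prod_{j=1}^q\Big[\Big(1+\frac1{10w}\Big)^{2w}(1+90w)^{|J_j\cap B_j|}-1\Big].
$$

With $\kappa=900qw^2$, spreadness gives
$$
\mathbb E\big[(1+90w)^{|J_j\cap B_j|}\mid J_1,\dots,J_{j-1}\big]\le\sum_{I\subseteq B_j}\Big(\frac{90w}\kappa\Big)^{|I|}\le\Big(1+\frac{90w}\kappa\Big)^{2qw}\le e^{1/5}.
$$
Each factor in the product is thus nonnegative and has conditional expectation at most $e^{2/5}-1<1/2$. Since $q$ is even, $\mathbb P\{Y=0\}\le\mathbb E(Y-1)^q\le2^{-q}$. $\square$
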